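# How Much Is a Time-Varying Auxiliary System Worth? Two Sharp Thresholds in the Number of Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples of a linear system can be replaced by a few arbitrarily long rollouts of an auxiliary system whose matrices vary in time but stay within $\epsilon$ of the true ones. We answer this for every true system, up to constants. If the rollouts are no more numerous than the unstable modes, they are worth $\log(1/\epsilon)$ true samples. If they outnumber the unstable and marginal modes together, they are worth $\epsilon^{-2}$. In between they are worth $\epsilon^{-1/m}\log(1/\epsilon)$, where $m$ is the size of the largest Jordan block on the unit circle. A single estimator, which cancels growing modes by superposing rollouts, attains all three values without knowing the spectrum. We also give a scalar example in which this estimator reaches error $O(\epsilon)$ with two auxiliary rollouts, while weighted least squares needs at least of order $\epsilon^{-2}/\log(1/\epsilon)$ rollouts for every deterministic choice of weights.

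## I. Introduction

Data from a simulator or a sister plant can stand in for scarce measurements of the system to be identified. Such a source is seldom exact, and its mismatch may change during an experiment. Xin, Ye, Chiu and Sundaram [1] modeled it as a time-varying auxiliary system that is restarted $N_p$ times, and analyzed least squares with a weight for each time step.

Earlier finite sample work falls into two groups. The first uses the true system alone, with one trajectory [3] or several [4], [5]. In particular, [5] finds a transition when the number of trajectories is of the order of the dimension, which changes the dimensional factor in the error. The second group uses similar systems [1], [2], [6]. For $n$ states, $p$ inputs and failure probability of order $\delta$, the bound in [1] requires at least $8(n+p)+16\log(2T/\delta)$ rollouts of length $T$, and it does not capture the benefit of increasing $T$. The journal version [2] captures this benefit, but treats only time-invariant auxiliary systems. Its bias term can grow with the rollout length unless the auxiliary system is strictly stable, and it leaves lower bounds open.

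These works do not say whether long rollouts of a time-varying auxiliary system can replace numerous ones. There is reason for doubt. The mismatch multiplies the state, so a growing state turns a small mismatch into a large disturbance. For scalar random coefficient autoregressions, Berkes, Horváth and Ling [7] showed that this effect prevents quasi-likelihood estimation of the additive noise variance. On the other hand, the model of [1] has a feature that weighting does not use. All rollouts see the *same* mismatch sequence, unlike the multiplicative noise model of [8]. A linear combination of rollouts is therefore again a trajectory, and it can be small when every individual rollout is large.

In this paper, we determine which effect wins. Theorems 1 and 2 give matching upper and lower bounds for every true system, with two exact thresholds in $N_p$. Theorem 3 shows that the estimator of [1], and not only its analysis, falls far short of these bounds. To our knowledge, the thresholds and the resulting three rates are new.

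Several tools have precedents. Repeated experiments are classical in time-varying identification [9]. Conditioning on some states to make the others independent is Besag's coding idea [10], and regression on other observations is used to remove growing signals in [11]. Lemma 3 uses a standard cone argument for the roughness of dichotomies (cf. [12]). Lemma 4 is in the spirit of Millionshchikov's rotation method [13].

## II. Mathematical notation and terminology

We write $*$ for the transpose, $\dagger$ for the pseudoinverse, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. Eigenvalues $\lambda_i(\cdot)$ of positive semidefinite matrices and singular values $s_i(\cdot)$ are in decreasing order, and are zero when $i$ exceeds the rank. Total variation distance is denoted by $\mathrm{TV}$.

The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the true state matrix $\bar A$, on $p$, and on an upper bound for the norm of the true input matrix. They never depend on $\epsilon$, on the auxiliary system, or on the number or length of the rollouts. Throughout, $\epsilon$ is below a sufficiently small constant of this kind.

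## III. Problem formulation and algorithm

The true and auxiliary systems are
$$
\bar x_{k+1}=\bar A\bar x_k+\bar B\bar u_k+\bar w_k,\qquad 
\hat x_{k+1}=\hat A_k\hat x_k+\hat B_k\hat u_k+\hat w_k ,
$$
with states in $\mathbb R^n$ and inputs in $\mathbb R^p$, $p\ge1$. Initial states, inputs and noises are independent standard Gaussian vectors, as in the experiments of [1]. We observe the states and inputs of $N_r\ge0$ true rollouts of length $T_r\ge3$ and $N_p\ge1$ auxiliary rollouts of length $T_p\ge3$.

The goal is to estimate $\Theta=[\bar A\ \ \bar B]$. The auxiliary matrices are unknown, deterministic and shared by all auxiliary rollouts. We know only that they are *$\epsilon$-similar* to $\Theta$:
$$
\big\|[\hat A_k\ \ \hat B_k]-\Theta\big\|\le\epsilon\quad\text{for all }k .
$$

Let $n_u$ and $n_c$ count the eigenvalues of $\bar A$ outside and on the unit circle, with algebraic multiplicity. If $n_c>0$, let $m$ be the size of the largest Jordan block on the unit circle, and put $\gamma=\epsilon^{1/m}$. Define
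$$
\tau=\begin{cases}
\log(1/\epsilon), & N_p\le n_u &\text{(regime 1)},\\
\epsilon^{-1/m}\log(1/\epsilon), & n_u<N_p\le n_u+n_c &\text{(regime 2)},\\
\epsilon^{-2}, & N_p>n_u+n_c &\text{(regime 3)},
\end{cases}
$$
and
$$
K_{\rm eff}=N_rT_r+\min\{N_pT_p,\ \tau\}.
$$
Note that $\tau\le\epsilon^{-2}$. We will show that the optimal error is of order $K_{\rm eff}^{-1/2}$.

Given $N$ rollouts of length $T$ from either system, cut them into segments of three steps and discard any remainder. For $0\le j<\lfloor T/3\rfloor$, the *anchor* and *interior* of segment $j$ are the column vectors
$$
a_j=(x_{3j},x_{3j+3})\in\mathbb R^{2n},\qquad 
y_j=(x_{3j+1},x_{3j+2},u_{3j},u_{3j+1},u_{3j+2})\in\mathbb R^{d},
$$
where $d=2n+3p$. Collect them over the rollouts into $\mathcal A_j\in\mathbb R^{2n\times N}$ and $\mathcal Y_j\in\mathbb R^{d\times N}$.

**Algorithm 1: Identification by superposition of rollouts**

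Run steps 1–4 on the true data with $e=0$, obtaining $(K_r,\Theta_r)$. Run them on the auxiliary data with $e=\epsilon$, obtaining $(K_p,\Theta_p)$.

1. For each $j$, compute from $\mathcal A_j$ an orthogonal $N\times N$ matrix $V_j$ of its right singular vectors. Call each pair $(a,y)$ of corresponding columns of $\mathcal A_jV_j$ and $\mathcal Y_jV_j$ a *superposed segment*.
2. Let $K$ be the largest integer such that at least $K$ superposed segments satisfy $e^2\sqrt K\|a\|^2\le1$. Keep the $K$ with smallest $\|a\|$, breaking ties by index, as the columns of $\mathcal A$ and $\mathcal Y$.
3. Set $\Pi=I_K-\mathcal A^\dagger\mathcal A$ and $S=\mathcal Y\Pi\mathcal Y^*/K$.
4. Output $K$ and the block of $-S^{\dagger}$ in the rows of $x_{3j+2}$ and the columns of $(x_{3j+1},u_{3j+1})$. If $K=0$, output the zero matrix.
5. Return $\Theta_{SP}=\Theta_p$ if $\min\{K_p,\epsilon^{-2}\}>K_r$, and $\Theta_{SP}=\Theta_r$ otherwise.

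*Remark 1.* The algorithm uses $\epsilon$ and the known noise covariance, but no information about $\bar A$. Step 3 makes a large anchor $a$ cost a bias of order $\epsilon^2\|a\|^2$ rather than $\epsilon\|a\|$. Our proof of the exact rate in regime 2 relies on this.

## IV. Analysis of the System Identification Error

We first bound the error in terms of the number $K$ of retained segments, and then bound $K$ from below. For the converse, we construct an auxiliary system whose data are almost useless after $O(\tau)$ steps.

### A. Intermediate Results

We begin with two standard Gaussian estimates.

**Lemma 1.** Let $E\in\mathbb R^{d\times K}$ have independent centered Gaussian columns with covariances at most $\sigma^2I$. Let $\ell=d+\log(1/\delta)\le K$, and let $P$ be a fixed orthogonal projector of rank at most $d$. With a universal $C$, each of the following holds with probability at least $1-\delta/3$:
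$$
\|EE^*-\mathbb E[EE^*]\|\le C\sigma^2\sqrt{K\ell},\qquad \|EP\|\le C\sigma\sqrt\ell .
$$

*Proof.* For unit vectors $u,v$, the variable $\|E^*u\|^2$ is a sum of independent squared Gaussians, and $u^*Ev$ is Gaussian with variance at most $\sigma^2$. Apply Bernstein's inequality [14, Proposition 5.16] to the first and the Gaussian tail bound to the second. Then take union bounds over $1/4$-nets of the unit spheres of $\mathbb R^d$ and of the range of $P$, each of size at most $9^d$. ∎

**Proposition 1.** Run steps 1–4 on rollouts of a system that is $e$-similar to $\Theta$, where $0\le e\le c$, and let $\tilde\Theta$ be the output. Let $\ell=d+\log(1/\delta)$. Conditionally on all anchors, if $K\ge C\ell$, then with probability at least $1-\delta$,
$$
\|\tilde\Theta-\Theta\|\le C\big(e+\sqrt{\ell/K}\big).
$$
Here $c,C$ depend only on an upper bound for $\|\Theta\|$.

*Proof.* By the state equation, the three noises and three inputs of segment $j$ stack into a vector $L_jy_j+M_ja_j$, where $L_j,M_j$ are affine in the system matrices of that segment. The density of a rollout is proportional to
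$$
\exp\Big(-\tfrac12\|x_0\|^2-\tfrac12\sum_j\|L_jy_j+M_ja_j\|^2\Big).
$$
Put $H_j=L_j^*L_j$. Simulating two steps from the zero state recovers $y$ from $L_jy$, so $cI\preceq H_j\preceq CI$. Given the anchors, the interiors are therefore independent, with
$$
y_j\sim\mathcal N(\Lambda_ja_j,\ H_j^{-1}),\qquad \Lambda_j=-H_j^{-1}L_j^*M_j. \tag{1}
$$
All rollouts share $\Lambda_j$ and $H_j$, and the orthogonal matrix $V_j$ depends only on anchors. Hence the superposed segments are also conditionally independent and satisfy (1). The selection in step 2 depends only on anchors as well.

Let $H,\Lambda$ be the corresponding matrices for $\Theta$. Then $\|H_j^{-1}-H^{-1}\|+\|\Lambda_j-\Lambda\|\le Ce$. Only the term $\|w_{3j+1}\|^2$ couples $x_{3j+2}$ with $(x_{3j+1},u_{3j+1})$, so the corresponding block of $H$ is $-\Theta$.

Write $\mathcal Y=\Lambda\mathcal A+D+E$, where $D$ has columns $(\Lambda_j-\Lambda)a$ and $E$ has independent $\mathcal N(0,H_j^{-1})$ columns. Step 2 gives $\|D\|^2\le\|D\|_F^2\le C\sqrt K$. Since $\mathcal A\Pi=0$,
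$$
KS=EE^*-E(I-\Pi)E^*+D\Pi D^*+E\Pi D^*+D\Pi E^*.
$$
Apply Lemma 1 to $EE^*$, to the projector $I-\Pi$, and to the projector onto the range of $\Pi D^*$. With conditional probability at least $1-\delta$,
$$
\|S-H^{-1}\|\le Ce+\frac CK\Big(\sqrt{K\ell}+\ell+\|D\|^2+\sqrt\ell\,\|D\|\Big)\le C\big(e+\sqrt{\ell/K}\big).
$$
Under the hypotheses, this is at most half the smallest eigenvalue of $H^{-1}$. Thus $\|S^{-1}-H\|\le C\|S-H^{-1}\|$, and taking the indicated block finishes the proof. ∎

Next, we count the directions in which the auxiliary state can grow.

**Lemma 2.** Suppose $\|F^t\|\le C(1+t)^{m-1}$ for all $t\ge0$, and $\|\eta_{t+1}-F\eta_t\|\le C\epsilon\|\eta_t\|$ for $0\le t<k$. Then $\|\eta_t\|\le C\gamma^{1-m}\exp(C\gamma t)\|\eta_0\|$ for $t\le k$.

*Proof.* Let $Z=\max_{t\le k}\exp(-\kappa\gamma t)\|\eta_t\|$. When $\kappa\gamma\le1$, variation of constants gives
$$
Z\le C(\kappa\gamma)^{1-m}\|\eta_0\|+C\epsilon Z\sum_{s\ge1}s^{m-1}\exp(-\kappa\gamma s)
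\le C(\kappa\gamma)^{1-m}\|\eta_0\|+C\kappa^{-m}Z .
$$
Choose the constant $\kappa$ so that the last term is at most $Z/2$. ∎

**Lemma 3.** Let $\Gamma_k$ be the covariance of $\hat x_k$. For all $k$,

(a) $\lambda_1(\Gamma_k)\le C\exp(Ck)$;

(b) $\lambda_{n_u+1}(\Gamma_k)\le C\epsilon^{-2}\gamma\exp(C\gamma k)$, if $n_c>0$;

(c) $\lambda_{n_u+n_c+1}(\Gamma_k)\le C$.

*Proof.* Fix $k$. For $v\in\mathbb R^n$, let $\eta_0=v$ and $\eta_{t+1}=\hat A_{k-1-t}^*\eta_t$. Then
$$
v^*\Gamma_kv\le C\sum_{t=0}^k\|\eta_t\|^2, \tag{2}
$$
which gives (a).

Put $r=n_u$ for (b) and $r=n_u+n_c$ for (c). We may assume $r<n$. Split $\eta=\eta^++\eta^-$ along the invariant subspaces of $\bar A^*$ belonging to its $r$ eigenvalues of largest modulus and to the others. There are adapted norms $|\cdot|$ and constants $\alpha>\beta$ with
$$
|\bar A^*\eta^+|\ge\alpha|\eta^+|,\qquad|\bar A^*\eta^-|\le\beta|\eta^-|,
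$$
where $\beta<1$ in case (c). If $|\eta_t^+|>|\eta_t^-|$, then
$$
|\eta_{t+1}^+|\ge(\alpha-C\epsilon)|\eta_t^+|>(\beta+C\epsilon)|\eta_t^+|\ge|\eta_{t+1}^-| .
$$
Consequently, on the subspace $\{v:\eta_k^+=0\}$, which has codimension at most $r$, we have $|\eta_t^+|\le|\eta_t^-|$ for every $t\le k$. On this subspace,
$$
\|\eta_t\|\le C\|\eta_t^-\|,\qquad\|\eta_{t+1}^--\bar A^*\eta_t^-\|\le C\epsilon\|\eta_t^-\|.
$$
In case (c), $\eta_t$ decays geometrically. In case (b), Lemma 2 bounds the sum in (2) by $C\gamma^{1-2m}\exp(C\gamma k)\|v\|^2$, and $\gamma^{1-2m}=\epsilon^{-2}\gamma$. Both claims follow from the Courant–Fischer theorem. ∎

**Proposition 2.** With probability at least $1-\exp(-\epsilon^{-c})$, we have $K_p\ge c\min\{N_pT_p,\tau\}$. If $N_p\ge4n$, then $K_p\ge N_pT_p/10$ always.

*Proof.* If $N_p\ge4n$, at least $N_p-2n\ge N_p/2$ columns of each $\mathcal A_jV_j$ vanish. The claim follows since $\lfloor T_p/3\rfloor\ge T_p/5$.

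Suppose $N_p<4n$. Let $r$ equal $0$, $n_u$, $n_u+n_c$ in regimes 1, 2, 3, so that $r<N_p$. Let $J=\min\{\lfloor T_p/3\rfloor,\lfloor c_1\tau\rfloor\}$ for a small constant $c_1\le1$.

The anchor $a_j$ is a bounded linear image of $\hat x_{3j}$ plus independent noise of bounded covariance. Thus $\lambda_{r+1}(\operatorname{Cov}a_j)\le C(1+\lambda_{r+1}(\Gamma_{3j}))$. By Lemma 3, for $j<J$ and $c_1$ small, this is at most
$$
\zeta=C\epsilon^{-1},\qquad \zeta=C\epsilon^{-2}\gamma^{3/4},\qquad \zeta=C
$$
in the three regimes. In each case $\epsilon^2\sqrt\tau\,\zeta\le\epsilon^{c}$.

Let $P_j$ project onto the top $r$ eigenvectors of $\operatorname{Cov}a_j$. Since $r<N_p$, we have $s_{N_p}(\mathcal A_j)^2\le\|(I-P_j)\mathcal A_j\|_F^2$, which is stochastically dominated by $\zeta\chi^2_{8n^2}$. Hence
$$
\mathbb P\big(\epsilon^2\sqrt\tau\,s_{N_p}(\mathcal A_j)^2>1\big)\le C\exp(-\epsilon^{-c}/4).
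$$
Take a union bound over the $J\le\epsilon^{-2}$ indices, and decrease $c$. On the resulting event, each $j<J$ supplies a superposed segment with $\epsilon^2\sqrt J\|a\|^2\le1$. Thus $K_p\ge J\ge c\min\{N_pT_p,\tau\}$. ∎

For the converse, we need a perturbation that makes the state large in *all* marginal directions within time $O(\gamma^{-1}\log(1/\epsilon))$. These directions cannot all expand at rate $\gamma$ simultaneously when $m>1$, because the determinant changes only by $O(\epsilon)$. We expand them one at a time, and let the noise refill the directions that contract.

In the next two results, $F$ is a real matrix with all eigenvalues on the unit circle and largest Jordan block of size $m$. Constants depend on $F$, and $C_R$ depends also on $R\ge1$.

**Lemma 4.** For every unit vector $\eta_0$, there are $k\le C_R\gamma^{-1}\log(1/\epsilon)$ and real matrices $D_t$ with $\|D_t\|\le C\epsilon$ such that $\Phi=(F+D_{k-1})\cdots(F+D_0)$ satisfies
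$$
\|(\Phi^*)^{-1}\eta_0\|\le\epsilon^R,\qquad\|\Phi^{-1}\|\le\epsilon^{-C_R}.
$$

*Proof.* Let $M=(F^*)^{-1}$. It suffices to find nonzero real vectors $\eta_t$ with $\|\eta_k\|\le\epsilon^R$ and
$$
\|e_t\|\le C\epsilon\|\eta_t\|,\qquad e_t:=\eta_{t+1}-M\eta_t. \tag{3}
$$
Indeed, (3) gives $\|\eta_{t+1}\|\ge c\|\eta_t\|$. So $D_t^*=-F^*e_t\eta_{t+1}^*/\|\eta_{t+1}\|^2$ has norm at most $C\epsilon$, and $(F+D_t)^*\eta_{t+1}=\eta_t$. The bound on $\Phi^{-1}$ then follows from Lemma 2 applied to $F^{-1}$.

*Choosing a time window.* The matrix $M$ has a Jordan basis containing a chain $v_1,\dots,v_m$, scaled so that
$$
Mv_i=\lambda(v_i+v_{i-1}),\qquad v_0=0,\qquad|\lambda|=1.
$$
Take the chain real if $\lambda$ is real. Let $\varphi$ be the coordinate functional of $v_1$, let $o_t=M^t\eta_0$, and put $\omega=\lceil4\gamma^{-1}\log(1/\epsilon)\rceil$. Since $\|M^{\pm t}\|\le C(1+t)^{m-1}$ and $\gamma^{1-m}=\gamma/\epsilon$,
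$$
\epsilon\le\|o_t\|\le\epsilon^{-1}\qquad(0\le t\le m\omega+1).
$$
The function $g(t)=\operatorname{Re}\,\lambda^{-t}\varphi(o_t)$ is a polynomial of degree less than $m$. It therefore does not change sign on at least one of the intervals $[i\omega,(i+1)\omega]$, $0\le i<m$. Call this interval $[t_0,t_1]$. After negating the chain if necessary, $g\ge0$ there.

*A pulse along the chain.* Let $f(t)=\epsilon^{-2}\operatorname{sech}(\gamma(t-t_1))$ and $\nabla f(t)=f(t+1)-f(t)$. Every derivative of $\operatorname{sech}$ is $\operatorname{sech}$ times a polynomial in $\tanh$, and $|(\log f)'|\le\gamma$. Hence $|\nabla^if(t)|\le C\gamma^if(t)$ for $i\le m$. Define
$$
b_t=\operatorname{Re}\Big(\lambda^t\sum_{i=1}^m\nabla^{i-1}f(t)\,v_i\Big).
$$
The chain relations give $b_{t+1}-Mb_t=\operatorname{Re}(\lambda^{t+1}\nabla^mf(t)v_m)$. Therefore
$$
\|b_t\|\le Cf(t),\qquad\|b_{t+1}-Mb_t\|\le C\epsilon f(t).
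$$
Moreover, $\lambda^{-t}\varphi(b_t)$ equals $f(t)$ if $\lambda$ is real and $f(t)/2$ otherwise.

*Joining the pieces.* Set
$$
\eta_t=\begin{cases}o_t,&t\le t_0,\\ o_t+b_t,&t_0<t\le t_1,\\ b_t,&t>t_1.\end{cases}
$$
For $t>t_0$, the sign of $g$ gives $\operatorname{Re}\,\lambda^{-t}\varphi(\eta_t)\ge f(t)/2$, so $\|\eta_t\|\ge cf(t)$. This proves (3) except at the two junctions. At $t_0$,
$$
\|e_{t_0}\|=\|b_{t_0+1}\|\le C\epsilon^2\le C\epsilon\|o_{t_0}\|.
$$
At $t_1$, the additional error has norm $\|o_{t_1+1}\|\le\epsilon^{-1}=\epsilon f(t_1)$. Thus (3) holds throughout. Taking $k=t_1+\lceil(R+3)\gamma^{-1}\log(1/\epsilon)\rceil$ gives $\|\eta_k\|\le C\epsilon^{R+1}\le\epsilon^R$. ∎

**Proposition 3.** There are $k_0\le C_R\gamma^{-1}\log(1/\epsilon)$ and real matrices $D_k$ with $\|D_k\|\le C\epsilon$ such that the Gramian
$$
G_0=I,\qquad G_{k+1}=(F+D_k)G_k(F+D_k)^*+I \tag{4}
$$
satisfies $G_{k_0}\succeq\epsilon^{-R}I$.

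*Proof.* We show by induction on $i$ that, for every $R$, such a sequence can achieve $\lambda_i(G_{k_0})\ge\epsilon^{-R}$.

Let $\nu=\epsilon^{-R-C_R}$, with $C_R$ from Lemma 4. By induction, first reach a Gramian $G\succeq I$ whose top $i-1$ eigenvalues are at least $\nu^2$. For $i=1$, take $G=I$. Let $P$ project onto the span $\mathcal V$ of the corresponding eigenvectors, and take a unit vector $\eta_0\perp\mathcal V$.

Append the sequence that Lemma 4 gives for $\eta_0$. The new Gramian dominates $\Phi(\nu^2P+\eta_0\eta_0^*)\Phi^*$. The nonzero eigenvalues of this matrix are the squared singular values of the map
$$
(v,s)\in\mathcal V\times\mathbb R\ \longmapsto\ z=\Phi(\nu v+s\eta_0).
$$
Now $|s|=|\eta_0^*\Phi^{-1}z|\le\epsilon^R\|z\|$ and $\|v\|\le\|\Phi^{-1}\|\|z\|/\nu\le\epsilon^R\|z\|$. So all $i$ of these eigenvalues are at least $\epsilon^{-2R}/2\ge\epsilon^{-R}$. ∎

Once the rollouts are large in $N_p$ independent directions, a tiny fluctuation of $\hat A_k$ can imitate a change of the input matrix in all of them at once.

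**Proposition 4.** Suppose $N_p\le n_u+n_c$. There is a random sequence $(\hat A_k)$, with $\|\hat A_k-\bar A\|\le\epsilon$ surely, that has the following property. Let $\|\Delta\|_F=h\le1$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the auxiliary data, averaged over $(\hat A_k)$, when $\hat B_k\equiv\bar B$ and when $\hat B_k\equiv\bar B+\Delta$. Then, for every $T_p$,
$$
\mathrm{TV}(\mathbb P,\mathbb P')\le Ch\sqrt\tau+C\epsilon .
$$

*Proof.* It suffices to use perturbations of norm $C\epsilon$, since dividing $\epsilon$ by a constant changes $\tau$ by a bounded factor.

*Construction.* Let $F_u,F_c$ be real matrices representing $\bar A$ on its unstable and marginal subspaces. Put $F=F_u$ in regime 1 and $F=\operatorname{diag}(F_u,F_c)$ in regime 2. The dimension $r$ of $F$ is at least $N_p$. Choose $\Psi\in\mathbb R^{r\times n}$ with $\Psi\bar A=F\Psi$ and $\Psi\Psi^*\succeq I$.

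Let $R=4n+8$. There are $k_0\le C\tau$ and $\|D_k\|\le C\epsilon$ for which (4) gives $G_{k_0}\succeq\epsilon^{-R}I$. For the block $F_u$, any number of unperturbed steps exceeding $C\log(1/\epsilon)$ suffices. In regime 2, follow these steps by the sequence of Proposition 3 on the block $F_c$. This is valid because (4) is monotone and $G_k\succeq I$.

Let $\mu=\epsilon^{n+1}$, and let $\Xi_k\in\mathbb R^{n\times r}$ be independent matrices with independent entries uniform on $[-1,1]$. Define
$$
\hat A_k=\begin{cases}\bar A+\Psi^\dagger D_k\Psi,&k<k_0,\\ \bar A+\epsilon\Psi^\dagger F\Psi+\mu\Xi_k\Psi,&k\ge k_0.\end{cases}
$$
Then $\Psi\hat A_k=F_k\Psi$, where $F_k=F+D_k$ for $k<k_0$ and $F_k=(1+\epsilon)F+\mu\Psi\Xi_k$ afterwards.

*The state stays large.* The norm $|v|=\sup_{t\ge0}(1+\epsilon/2)^{-t}\|F^{-t}v\|$ satisfies
$$
\|v\|\le|v|\le C\epsilon^{1-n}\|v\|,\qquad |Fv|\ge\frac{|v|}{1+\epsilon/2}.
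$$
Hence, for $k\ge k_0$,
$$
|F_kv|\ge\Big(\frac{1+\epsilon}{1+\epsilon/2}-C\epsilon^2\Big)|v|\ge(1+\epsilon/4)|v| .
$$
So the product $F_{k_0+t-1}\cdots F_{k_0}$ has smallest singular value at least $c\epsilon^{n-1}(1+\epsilon/4)^t$. Also, $\operatorname{Cov}(\Psi\hat x_{k_0})\succeq G_{k_0}$.

Let $X_k,U_k,W_k$ have the auxiliary states, inputs and noises at time $k$ as columns. Given $(\Xi_k)$, the columns of $\Psi X_k$ are i.i.d. centered Gaussian. The preceding bounds yield
$$
\mu\,s_{N_p}(\Psi X_{k_0+t})\ge c\,\epsilon^{-4}(1+\epsilon/4)^t\,s_{N_p}(\mathcal G_t), \tag{5}
$$
where each $\mathcal G_t$ is a standard Gaussian $r\times N_p$ matrix. We have $\mathbb E\,s_{N_p}(\mathcal G_t)^{-1/2}\le C$, because $\|\mathcal G_t^\dagger\|_F^2$ is a sum of $N_p$ reciprocals of $\chi^2_{r-N_p+1}$ variables.

*Comparing the laws.* Up to time $k_0$, the Kullback–Leibler divergence is at most $h^2N_pk_0/2$. By Pinsker's inequality, this part contributes at most $Ch\sqrt\tau$.

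For $k\ge k_0$, the matrix $\Psi X_k$ has full column rank almost surely, so the transition under $\mathbb P'$ can be written as
$$
X_{k+1}=(\bar A+\epsilon\Psi^\dagger F\Psi)X_k+\bar BU_k+W_k+\big(\mu\Xi_k+\Delta U_k(\Psi X_k)^\dagger\big)\Psi X_k .
$$
This differs from the transition under $\mathbb P$ only by a translation of $\mu\Xi_k$, which is uniform on a cube and independent of the past and of $U_k$. The conditional total variation distance is thus at most
$$
\min\Big\{1,\frac{C\|U_k\|}{\mu\,s_{N_p}(\Psi X_k)}\Big\}\le\Big(\frac{C\|U_k\|}{\mu\,s_{N_p}(\Psi X_k)}\Big)^{1/2}.
$$
By (5) and the independence of $U_k$, its expectation under $\mathbb P$ at $k=k_0+t$ is at most $C\epsilon^2(1+\epsilon/4)^{-t/2}$. These terms sum to at most $C\epsilon$. Coupling the two processes one step at a time completes the proof. ∎

### B. Main Results and Insights

The next two theorems identify the optimal error.

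**Theorem 1.** Let $\delta\in(0,1/2]$ and $K_{\rm eff}\ge C\log(1/\delta)$. For every $\epsilon$-similar auxiliary system, with probability at least $1-\delta-\exp(-\epsilon^{-c})$,
$$
\|\Theta_{SP}-\Theta\|\le C\sqrt{\frac{\log(1/\delta)}{N_rT_r+\min\{N_pT_p,\tau\}}}.
$$

*Proof.* We have $K_r=N_r\lfloor T_r/3\rfloor\ge N_rT_r/5$. On the event of Proposition 2,
$$
K':=\max\big\{K_r,\min\{K_p,\epsilon^{-2}\}\big\}\ge cK_{\rm eff}.
$$
This event and the choice in step 5 depend only on anchors. Proposition 1, applied to the chosen data set, bounds the error by $C\sqrt{\ell/K'}$. Finally, $\ell\le C\log(1/\delta)$. ∎

**Theorem 2.** Fix any $\Theta=[\bar A\ \ \bar B]$. Let $h=cK_{\rm eff}^{-1/2}$ and $\Theta'=[\bar A\ \ \bar B+\Delta]$, where $\Delta$ is any rank one matrix of norm $h$. For every estimator, there are a true system in $\{\Theta,\Theta'\}$ and an auxiliary system $\epsilon$-similar to it for which the error is at least $h/2$ with probability at least $1/3$.

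*Proof.* By Pinsker's inequality, the two laws of the true data are within $h\sqrt{N_rT_r}/2$ in total variation. Choose the auxiliary systems as follows.

- If $N_pT_p\le\tau$, let each equal its true system. The auxiliary laws are within $h\sqrt{N_pT_p}/2$.
- If $N_pT_p>\tau$ in regime 3, then $h\le\epsilon$. Use $\Theta$ as the auxiliary system under both hypotheses. The auxiliary laws coincide.
- If $N_pT_p>\tau$ in regime 1 or 2, use Proposition 4.

In every case, the laws of the full data are within $Ch\sqrt{K_{\rm eff}}+C\epsilon\le1/3$. The open balls of radius $h/2$ about $\Theta$ and $\Theta'$ are disjoint, so the two failure probabilities sum to at least $2/3$. One of them is at least $1/3$. In the last case it is an average over $(\hat A_k)$, so some deterministic realization has failure probability at least $1/3$. ∎

*Remark 2.* **Interpretation of Theorems 1 and 2.** Up to constants, an auxiliary sample is as good as a true one until $\tau$ of them have been collected. Further length then brings no improvement in order. The lower bound holds at every $\Theta$, even for an estimator that is told $\bar A$.

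- The first two regimes are caused by time variation. If the auxiliary system is known to be time-invariant, Proposition 1 with $e=0$ estimates its matrices directly, and long rollouts give error $O(\epsilon)$ for any $N_p$.
- When $N_p\ge4n$, the spectrum disappears even from the constants. Once $N_pT_p\ge C\ell$, Propositions 1 and 2 give, with probability at least $1-\delta$,
$$
\|\Theta_p-\Theta\|\le C\Big(\epsilon+\sqrt{\frac{n+p+\log(1/\delta)}{N_pT_p}}\Big),
$$
with $C$ depending only on a bound for $\|\Theta\|$. The bias has none of the covariance factors that appear in [1], [2].

We finally compare with the estimator $[\bar A_{WLS}\ \ \bar B_{WLS}]$ of [1]. It minimizes the sum of squared one-step residuals, with weight $1$ on true samples and weight $q_k\ge0$ on auxiliary samples at time $k$.

**Theorem 3.** Let $n=p=1$, $\bar A=2$, $\bar B=\hat B_k=0$ and $\hat A_k=2+\epsilon(2/3)^k$. Let $N_r,N_p\ge4$. For all $T_r,T_p$ and all deterministic weights $q_k\ge0$, even ones tuned to these systems, with probability at least $1/2$,
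$$
|\bar B_{WLS}-\bar B|\ge\frac{c}{\sqrt{N_rT_r+N_p\log(1/\epsilon)}},
$$
where $c$ is universal.

*Proof.* Stack all states, inputs and next states into vectors $x,u,x_+$, and let $Q$ be the diagonal weight matrix. Put $\alpha=x^*Qx_+/x^*Qx$ and $\rho=x_+-\alpha x$. The normal equations give
$$
|\bar B_{WLS}|=\frac{|u^*Q\rho|}{u^*Qu-(u^*Qx)^2/x^*Qx}\ge\frac{|u^*Q\rho|}{u^*Qu}.
$$
Here $u$ is independent of the states, so $u^*Q\rho/\|Q\rho\|$ is standard normal. Applying Markov's inequality to $u^*Qu$, we obtain, with probability at least $0.8$,
$$
|\bar B_{WLS}|\ge\frac{\|Q\rho\|}{100\operatorname{tr}Q}. \tag{6}
$$

Let $\rho_k=(\hat A_k-\alpha)X_k+W_k$ be the auxiliary residuals at time $k$. Let $\sigma_k$ be the second singular value of the standard Gaussian $2\times N_p$ matrix with rows $X_k/\sqrt{\Gamma_k}$ and $W_k$. Since $\Gamma_k\ge4^k$,
$$
\|\rho_k\|^2\ge\sigma_k^2\big(1+4^k(\hat A_k-\alpha)^2\big).
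$$
The inverse Wishart mean gives $\mathbb E\sigma_k^{-2}\le2/(N_p-3)\le8/N_p$. In the same way, the true residuals at time $k$ have norm at least $\bar\sigma_k$, where $\mathbb E\bar\sigma_k^{-2}\le8/N_r$.

The open intervals with centers $\hat A_k$ and radii $\epsilon(2/3)^k/5$ are disjoint. So, for all but at most one $k$,
$$
\|\rho_k\|^2\ge\sigma_k^2d_k,\qquad d_k=1+\epsilon^2(4/3)^{2k}/25 .
$$
The weight at the exceptional index is at most the largest weight $q_{k'}$, where $k'$ is deterministic, and $q_{k'}\sigma_{k'}\le\|Q\rho\|$. Apply Cauchy–Schwarz separately to the true terms and the nonexceptional auxiliary terms of $\operatorname{tr}Q=N_rT_r+N_p\sum_kq_k$. This gives
$$
\frac{(\operatorname{tr}Q)^2}{\|Q\rho\|^2}\le3\Big(\sum_{k<T_r}\frac{N_r^2}{\bar\sigma_k^2}+\sum_{k<T_p}\frac{N_p^2}{\sigma_k^2d_k}+\frac{N_p^2}{\sigma_{k'}^2}\Big).
$$
Since $\sum_k1/d_k\le C\log(1/\epsilon)$, the right side has expectation at most $C(N_rT_r+N_p\log(1/\epsilon))$. Markov's inequality and (6) finish the proof. ∎

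## V. Examples to Illustrate Various Scenarios

These examples are consequences of the theorems rather than simulations. In each, the amount of true data is fixed and $\epsilon\to0$.

### A. Scenario 1: $T_p$ is unlimited and $N_p$ increases

A sampled frictionless cart-pole, linearized about the upright position, has $n_u=1$, $n_c=2$ and $m=2$.

| Auxiliary rollouts | Worth in true samples | Order of the optimal error |
|---|---|---|
| $1$ | $\log(1/\epsilon)$ | $1/\sqrt{\log(1/\epsilon)}$ |
| $2$ or $3$ | $\epsilon^{-1/2}\log(1/\epsilon)$ | $\epsilon^{1/4}/\sqrt{\log(1/\epsilon)}$ |
| $4$ or more | $\epsilon^{-2}$ | $\epsilon$ |

**Key Takeaway:** For every system, $n_u+n_c+1$ auxiliary rollouts are necessary and sufficient to guarantee error $O(\epsilon)$.

### B. Scenario 2: Restarts are expensive

Take the scalar example of Theorem 3. Algorithm 1 reaches error $O(\epsilon)$ from two auxiliary rollouts of length $\lceil\epsilon^{-2}\rceil$. Weighted least squares needs $N_p\ge c\,\epsilon^{-2}/\log(1/\epsilon)$ rollouts, whatever their length. This is so even though the auxiliary system converges exponentially to the true one.

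**Key Takeaway:** Combining rollouts can save almost all of the restarts that weighting them would require.

## VI. Conclusion and future work

We determined, for every linear system, how many true samples the rollouts of an $\epsilon$-similar time-varying system can replace. The answer changes when the number of rollouts passes $n_u$, and again when it passes $n_u+n_c$.

The analysis assumes Gaussian noise of known covariance and a known bound $\epsilon$. Outside the case $N_p\ge4n$, the constants and the admissible range of $\epsilon$ depend on the spectral structure of $\bar A$, so the crossover for eigenvalues very near the unit circle remains open. Our lower bound is witnessed by the input matrix, and the optimal rate for $\bar A$ alone may be faster. Slowly varying mismatch and partial state observation are also natural next cases.
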